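\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{The Loss Function Hidden in the Minimum $\ell_q$-norm Interpolant:\\ a L\'evy--Khintchine Classification for Independent Symmetric Features}
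\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which loss the minimum $\ell_q$-norm interpolant, $1<q<\infty$, minimizes implicitly. The features that absorb the noise are independent of the other variables and, up to individual scales, i.i.d.\ and symmetric. Their law may change with the sample size $N$ and needs no moment. We assume that their effective number exceeds $N$ by a power of $\log N$, that the rows of the design have comparable sizes, and that the noise has a moment of order $\max\{q,2\}$. Along subsequences, the loss is then given by an explicit formula involving a Gaussian variance, a L\'evy measure and an infinitely divisible weight. Overfitting is benign, in probability, if the norm of the signal is negligible and the score of this loss is orthogonal to the $o(N)$ remaining features. For $q\ne2$, the limit is the least squares predictor for all such data if and only if the L\'evy measure and the weight vanish. With power-law features, the loss can jump from $|t|^2$ to $|t|^q$ at an explicit number of features. For $q<2$ and suitable feature laws, the signal coefficients of the interpolant attain the Cram\'er--Rao bound for a non-Gaussian noise, or overfitting is benign under Cauchy noise.
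\end{abstract}

\tableofcontents

\section{Introduction}

A predictor that fits noisy data exactly may still predict well. In linear models this phenomenon, called \emph{benign overfitting} \cite{BLLT}, has a standard explanation. Many weak features absorb the residuals left by a few strong ones, and the norm spent on this task acts as a loss function for the strong features.

To be precise, let $(X_i,Y_i)_{i\le N}$ be i.i.d.\ copies of $(X,Y)$, let $\bX$ have rows $X_i$, let $\boldsymbol y=(Y_i)_i$, and consider
\[
\hat\beta=\argmin\{\|\beta\|_q:\ \bX\beta=\boldsymbol y\}.
\]
Split the features into an estimation block $J$ and a noise absorption block $J^c$. Let $\cA[\mu]$ be the solution of $\bX_{J^c}\beta=\mu$ with the smallest $\ell_q$-norm. Then
\begin{equation}\label{eq:FSD}
\hat\beta_J=\argmin_{\beta_J}\Bigl(\|\cA[\boldsymbol y-\bX_J\beta_J]\|_q^q+\|\beta_J\|_q^q\Bigr).
\end{equation}
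This feature space decomposition is the starting point of Adamczak, Lecu\'e, Shang and Strzelecka \cite{ALSS}. Under moment or concentration assumptions, and for $N$ below a Dvoretzky dimension, they prove that $\|\cA[\cdot]\|_q$ is Euclidean up to constant or logarithmic factors, and they deduce benign overfitting. An equivalence up to constants does not determine the minimizer in \eqref{eq:FSD}. This leaves a basic question: \emph{what is the loss in \eqref{eq:FSD}, and when is it the quadratic one?}

\paragraph{Literature review.}
For $q=2$ and light-tailed features, the interpolant behaves on $J$ like ridge regression \cite{ZSS,TB,LS}. Shamir \cite{Sha} showed that rows of unequal length lead to weighted least squares. Other norms were treated for Gaussian designs in \cite{KZSS,DRSY,WDY}, and for independent sub-Gaussian features by Kur and Bizeul \cite{KB} and by Barzilai and Shamir \cite{BS}.

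Together with \cite{ALSS}, the paper \cite{BS} is the closest to this one. It obtains the quadratic loss for $q>1$ from a central limit theorem for flat dual vectors. It also shows that for $q=1$ and more than $2N2^N$ Rademacher features, the loss is the maximal residual. These works do not describe the possible non-quadratic losses, nor the boundary of the quadratic regime.

\paragraph{Our contributions.}
We work with noise absorbing features that are i.i.d.\ and symmetric up to individual scales, under the conditions on their number and on the sizes of the rows in Assumption~\ref{ass}.

\emph{A classification of the hidden losses.} Three mechanisms can absorb a residual. Small entries of $\bX_{J^c}$ add up to a Gaussian term. Entries comparable to a column sum produce a L\'evy measure. Still larger entries give each observation features that it does not share with the others. For noise in $L^{\max\{q,2\}}$, Theorem~\ref{thm:loss} computes the loss from these three terms. Lemma~\ref{lem:triple} shows that there are no others.

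\emph{Benign overfitting without moments on the absorbing features.} Theorem~\ref{thm:BO} proves benign overfitting under an orthogonality condition on the score of the hidden loss. For $q<2$ it applies far beyond the Dvoretzky dimension. Corollary~\ref{cor:LS} gives a necessary and sufficient condition for the limit to be least squares.

\emph{Interpolation can improve on least squares.} For $q<2$, occasional large entries in the features make the interpolant a robust estimator. Theorems~\ref{thm:CLT} and~\ref{thm:robust} give settings in which it is efficient for a non-Gaussian noise, or consistent for a noise with no mean.

Here is what the classification says for power laws. We write $q'=q/(q-1)$.

\begin{Theorem}[Proved in Section~\ref{sec:examples}]\label{thm:intro}
Let $1<q<\infty$. Let $(X_J,Y)$ have a fixed law with moments of order $\max\{q,2\}$, such that $\E X_JX_J^\top$ is invertible and $Y$ is not a linear function of $X_J$. Let $X_{J^c}=\eps_N(\eta_1,\dots,\eta_p)$ be independent of $(X_J,Y)$. The $\eta_j$ are i.i.d.\ with a fixed symmetric law satisfying $t^\alpha\PP(|\eta_1|>t)\to1$. Assume that $p\ge N^{1+c}$ for some $c>0$, and that
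\[
\eps_Nb_Np^{1/q'}=o(N),\qquad\text{where } b_N=\max\{N^{1/2},\,N^{1/\alpha},\,N^{1/q'}p^{1/\alpha-1/q'}\}.
\]
Then $\hat\beta_J\to\argmin_\beta\E|Y-\langle X_J,\beta\rangle|^m$ and $\langle X_{J^c},\hat\beta_{J^c}\rangle\to0$ in probability, where, with $\kappa=\frac{\alpha(q'-2)}{2(q'-\alpha)}$,
\[
m=\begin{cases}
2&\text{if }\alpha>\max\{2,q'\},\ \text{ or if }2<\alpha<q'\text{ and }p/N^\kappa\to0,\\
q&\text{if }\alpha<\min\{2,q'\},\ \text{ or if }2<\alpha<q'\text{ and }p/N^\kappa\to\infty,\\
\alpha/(\alpha-1)&\text{if }q'<\alpha<2.
\end{cases}
\]
\end{Theorem}

Thus, for features of finite variance with $\alpha<q'$, adding more features changes the quantity that is estimated.

\paragraph{Structure of the paper.}
Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} reduces the two main theorems to two propositions on random matrices, which are proved in Section~\ref{sec:DM}. Section~\ref{sec:limit} studies the limiting loss, and Section~\ref{sec:stat} proves the results on efficiency and robustness.

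\paragraph{Notation.}
Throughout, $r=q'$, $s=\max\{q,2\}$, and
\[
\phi(t)=|t|^{r-1}\operatorname{sign}(t),\qquad \omega(z)=z^2\,\1\{|z|\le1\}+|z|^r\,\1\{|z|>1\}.
\]
Unless stated otherwise, $1<q<\infty$ and limits are taken as $N\to\infty$. Constants $c,C$ do not depend on $N$. In expressions such as $\langle X,\hat\beta\rangle$, the point $X$ is independent of the sample. We set $\Sigma_J=\E X_JX_J^\top$; the vector $X_J$ need not be centered. We often use Rosenthal's inequality \cite{Ros}: for independent centered $Z_i$ and $b\ge2$,
\[
\E\Bigl|\sum Z_i\Bigr|^b\le C_b\Bigl(\sum\E Z_i^2\Bigr)^{b/2}+C_b\sum\E|Z_i|^b .
\]

\section{Main results}\label{sec:main}

\subsection{Assumptions}

Let $X_{J^c}=(\tau_j\zeta_j)_{j\in J^c}$, where $\tau_j>0$ and the $\zeta_j$ are independent copies of a symmetric variable $\zeta$. The finite set $J^c$, the scales and the law of $\zeta$ may all depend on $N$. Put
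\[
\pi_j=\frac{\tau_j^r}{\|\tau\|_r^r},\quad p_*=\frac1{\max_j\pi_j},\quad v_j=N\pi_j\,\omega(\zeta_j),\quad R_N=\sum_jv_j,\quad \Theta_N(u)=\sum_j\E v_j\1\{v_j\le u\}.
\]
The number $p_*$ is the effective number of features; it equals $|J^c|$ for equal scales. The variable $R_N$ measures the size of one row of the design. A common factor can be moved freely between $\tau$ and $\zeta$, and this freedom is used to meet the following assumption. For Gaussian features one takes $\zeta$ of variance $1/N$.

\begin{Assumption}\label{ass}
There are $c_0>0$ and $\theta\in(0,1)$ such that, with $A=5r/(1-\theta)$ and for large $N$:
\begin{itemize}
\item[$(A_1)$] \emph{(Rows are not too large.)} The sequence $(R_N)$ is tight.
\item[$(A_2)$] \emph{(Rows are not too small.)} $\Theta_N(u)\ge c_0u^\theta$ for $(\log N)^{-A/2}\le u\le1$.
\item[$(A_3)$] \emph{(Overparametrization.)} $p_*\ge N(\log N)^A$.
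\end{itemize}
\end{Assumption}

Some condition like $(A_2)$ is needed, since $(A_1)$ allows a positive fraction of the rows to vanish.

We say that the design has the \emph{triple} $(a,\Pi,W)$ if two convergences in law hold. First, the sum of $N$ independent copies of $\zeta$ converges to the law with characteristic function $e^{-\Psi}$, where $a\ge0$, $\Pi$ is a symmetric L\'evy measure and
\[
\Psi(t)=\frac{at^2}2+\int(1-\cos tz)\,\Pi(dz).
\]
Second, $R_N$ converges to $a+\int\omega\,d\Pi+W$. A triple is \emph{admissible} if $\int\omega\,d\Pi<\infty$, if $W\ge0$ is infinitely divisible, and if either $(a,\Pi)\ne0$ or $W$ has negative moments of all orders.

\begin{Lemma}\label{lem:triple}
Under Assumption~\ref{ass}, every subsequence has a further subsequence along which the design has an admissible triple. If a design satisfying $(A_3)$ has a triple with $(a,\Pi)\ne0$, then $(A_2)$ holds. Every admissible triple with $(a,\Pi)\ne0$ occurs, for equal scales and any number of features allowed by $(A_3)$.
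\end{Lemma}

\subsection{The hidden loss}

Fix an admissible triple and a probability space $\Omega$ carrying $W$. For a random variable $\lambda$ on $\Omega$, let $S(\lambda)$ be the infinitely divisible variable with
\[
\E e^{itS(\lambda)}=\exp\bigl(-\E\Psi(t\lambda)\bigr).
\]
We realize $S(\lambda)$ as the integral of $\lambda$ against an independently scattered random measure on $\Omega$, so that $S$ is linear. By \cite[Theorems 3.3 and 3.4]{RR}, $S$ maps the Orlicz space of the function $at^2+\int\omega(tz)\Pi(dz)$ isomorphically into $L^r$. Define
\[
F(\lambda)=\E|S(\lambda)|^r+\E W|\lambda|^r,\qquad \cE=\{\lambda:F(\lambda)<\infty\}.
\]
The \emph{hidden loss} of a residual $\xi$ independent of $W$ is the dual norm
\begin{equation}\label{eq:loss}
\cL(\xi)=\sup\{\E\lambda\xi:\ F(\lambda)\le1\}.
\end{equation}

\begin{Proposition}\label{prop:score}
For $Z\in L^s$ independent of $W$ and $\lambda\in\cE$,
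\begin{equation}\label{eq:coercive}
\E|\lambda Z|\le CF(\lambda)^{1/r}\|Z\|_{L^s}.
\end{equation}
Let $0\neq\xi\in L^s$ be independent of $W$. Then $\E\lambda\xi-F(\lambda)/r$ has a unique maximizer $\lambda_*$, and $F(\lambda_*)=\E\lambda_*\xi=\cL(\xi)^q>0$. It is the only nonzero $\lambda\in\cE$ such that, almost surely,
\begin{equation}\label{eq:FOC}
\xi=h_\lambda(\lambda)+W\phi(\lambda),\qquad h_\lambda(t)=a\,t\,\E\phi'(S(\lambda))+\int z\,\E\phi(S(\lambda)+tz)\,\Pi(dz).
\end{equation}
The first term of $h_\lambda$ is read as $0$ if $a=0$.
\end{Proposition}

Hence $\lambda_*=\psi(\xi,W)$, where $\psi(\cdot,w)$ is the inverse of $h_{\lambda_*}+w\phi$. We call the odd increasing function $\psi_\xi(x)=\E\psi(x,W)$ the \emph{score}. Three triples give classical losses:
\begin{equation}\label{eq:three}
\cL(\xi)=\mathrm{const}\cdot\begin{cases}\|\xi\|_{L^2}&\text{for }(a,0,0),\\ \|\xi\|_{L^{\alpha/(\alpha-1)}}&\text{for }(0,\Pi,0)\text{ with $\Pi$ $\alpha$-stable and }r<\alpha<2,\\ \|\xi\|_{L^q}&\text{for }(0,0,W).\end{cases}
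\end{equation}
In the first two cases $F^{1/r}$ is a multiple of the $L^2$-norm or the $L^\alpha$-norm. In the third, H\"older's inequality gives $\cL(\xi)^q=\E W^{1-q}\,\E|\xi|^q$.

\subsection{The main results}

In this subsection Assumption~\ref{ass} holds and the design has the triple $(a,\Pi,W)$.

\begin{Theorem}[Identification of the loss]\label{thm:loss}
Let $\bxi$ consist of $N$ independent copies of a variable $0\ne\xi\in L^s$ with a fixed law, independent of $\bX_{J^c}$. Then $\bX_{J^c}$ is onto with probability tending to one, and
\[
\frac{\|\tau\|_r}N\,\|\cA[\bxi]\|_q\longrightarrow\cL(\xi)\quad\text{in probability}.
\]
\end{Theorem}

\begin{Theorem}[Benign overfitting]\label{thm:BO}
Let $Y=\langle X,\beta^*\rangle+\xi$, where $(X_J,\xi)$ is independent of $X_{J^c}$ and $0\neq\xi\in L^s$ has a fixed law. The vector $\beta^*$ and the joint law of $(X_J,\xi)$ may depend on $N$. Suppose that $\Sigma_J$ is invertible, that $\|\langle X_J,\delta\rangle\|_{L^s}\le C\|\langle X_J,\delta\rangle\|_{L^1}$ for all $\delta$, and that
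\begin{equation}\label{eq:BO}
\frac{|J|}N\to0,\qquad \frac{\|\beta^*\|_q\|\tau\|_r}N\to0,\qquad \E[\psi_\xi(\xi)X_J]=0 .
\end{equation}
Then $\|\Sigma_J^{1/2}(\hat\beta_J-\beta_J^*)\|_2\to0$ and $\langle X,\hat\beta-\beta^*\rangle\to0$ in probability. If $\zeta$ is a multiple of a fixed variable with finite variance, then also $\E_X\langle X,\hat\beta-\beta^*\rangle^2\to0$ in probability.
\end{Theorem}

The last condition in \eqref{eq:BO} holds for every triple if $X_J$ is centered and independent of $\xi$, or if $\xi$ is symmetric given $X_J$. In general it decides what the interpolant estimates.

\begin{Corollary}\label{cor:limit}
Let $(X_J,Y)$ be as in Theorem~\ref{thm:intro} and independent of $X_{J^c}$, and let $\|\tau\|_r=o(N)$. Then $\beta\mapsto\cL(Y-\langle X_J,\beta\rangle)$ has a unique minimizer $\beta_\infty$. It is the only $\beta$ whose residual $\xi=Y-\langle X_J,\beta\rangle$ satisfies $\E[\psi_\xi(\xi)X_J]=0$. Moreover, $\hat\beta_J\to\beta_\infty$ and $\langle X_{J^c},\hat\beta_{J^c}\rangle\to0$ in probability.
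\end{Corollary}

\begin{Corollary}[When is the limit least squares?]\label{cor:LS}
If $q=2$, or if $\Pi=0$ and $W=0$, then $\beta_\infty$ is always the least squares coefficient. In every other case there is a centered $\xi$, with $|\xi|$ distributed as the modulus of a standard Gaussian, such that $\beta_\infty\ne0$ for $X_J=1$ and $Y=\xi$.
\end{Corollary}

\subsection{Efficiency and robustness}

When all triples lead to the same limit, the loss is still visible in the fluctuations.

\begin{Theorem}\label{thm:CLT}
Let $1<q\le2$, and grant Assumption~\ref{ass} with a triple such that $(a,\Pi)\ne0$. Let $Y=\langle X_J,\beta_J^*\rangle+\xi$, where $X_J,\xi,X_{J^c}$ are independent, and where $\beta_J^*$ and the laws of $X_J$ and $\xi$ are fixed. Suppose that $X_J$ is centered with invertible covariance. Suppose that $\xi\in L^2$ has an absolutely continuous density $\mathsf f$ with $\E\varsigma(\xi)^2<\infty$, where $\varsigma=-\mathsf f'/\mathsf f$. If $(\|\tau\|_r/N)^q=o(N^{-1/2})$, then
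\[
\sqrt N(\hat\beta_J-\beta_J^*)\Longrightarrow\mathcal N\Bigl(0,\ \frac{\E\lambda_*^2}{(\E\lambda_*\varsigma(\xi))^2}\,\Sigma_J^{-1}\Bigr).
\]
\end{Theorem}

For example, let $q<2$ and let $\varsigma$ be the inverse of $t\mapsto t+\phi(t)$. Take the triple $(a,0,1)$, with $a$ chosen so that $a\,\E\phi'(S)=1$ for $S\sim\mathcal N(0,a\E\varsigma(\xi)^2)$. Then $\lambda_*=\varsigma(\xi)$ solves \eqref{eq:FOC}. So $\hat\beta_J$ attains the Cram\'er--Rao bound, which least squares does not.

The next result allows $q=1$ and a noise with no mean, at the price of more features.

\begin{Theorem}\label{thm:robust}
Let $1\le q<2$, $2<\alpha<q'$ and $\gamma>q-1$. Let $X_{J^c}=\eps_N(\eta_j)_{j\le p}$, with $\eta_j$ as in Theorem~\ref{thm:intro}. Let $Y=\langle X_J,\beta^*_J\rangle+\xi$, where $X_J,\xi,X_{J^c}$ are independent, where $\beta_J^*$ and the laws of $X_J$ and $\xi$ are fixed, and where $\Sigma_J$ is finite and invertible. Suppose that $\xi$ is symmetric, that $\E|\xi|^\gamma<\infty$, and that $0$ belongs to its support.

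There is $A_0=A_0(q,\alpha,\gamma)$ such that, if $p\ge N^{A_0}$ and $\eps_Np^{1/\alpha}=o(N^{1/q})$, then
\[
\E_X\bigl(\langle X,\hat\beta\rangle-\langle X_J,\beta_J^*\rangle\bigr)^2\to0\quad\text{in probability}.
\]
For $q=1$ this remains true if an adversary replaces $o(N)$ labels by arbitrary numbers in $[-N^{2/\gamma},N^{2/\gamma}]$.
\end{Theorem}

Cauchy noise is covered for every $1\le q<2$. For $q=1$, the largest entries of the design play the role of the identity block that Wright and Ma \cite{WM} append by hand to correct errors.

\subsection{Examples of feature laws}\label{sec:examples}

\begin{Example}[Finite moments]\label{ex:moments}
Let $\zeta=\eta/\sqrt N$ with $0<\E|\eta|^{\max\{2,r\}}<\infty$, and let $p_*\ge N(\log N)^{6r}$. The entries with $|\zeta_j|>1$ contribute at most $N\E|\zeta|^{\max\{2,r\}}\1\{|\zeta|>1\}\to0$ to the mean of $R_N$. So the triple is $(\E\eta^2,0,0)$, and the loss is quadratic.
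\end{Example}

\begin{Example}[Sparse signs]
Take $p\ge N^{1+c}$ features of equal scale. Each is a random sign with probability $\delta_N\ge N^c/p$, and zero otherwise. If $N\delta_N\to\infty$, the normalization $|\zeta|\in\{0,(N\delta_N)^{-1/2}\}$ gives the triple $(1,0,0)$. If $N\delta_N\to0$, the normalization $|\zeta|\in\{0,(N\delta_N)^{-1/r}\}$ gives $(0,0,1)$, and hence the loss $|t|^q$. If $N\delta_N$ has a positive finite limit, the triple is $(0,\Pi,0)$ with $\Pi$ carried by $\{-1,1\}$.
\end{Example}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Take $\zeta=\eta_1/b_N$ and $\tau_j=\eps_Nb_N$, so that $\|\tau\|_r=o(N)$. By Corollary~\ref{cor:limit} and \eqref{eq:three}, it suffices to find the triple and check $(A_2)$.

The case $\alpha>\max\{2,r\}$ is Example~\ref{ex:moments}. If $r<\alpha<2$, then $b_N=N^{1/\alpha}$ and the column sums have an $\alpha$-stable limit. Since $N\E|\zeta|^r\1\{|\zeta|>K\}\le CK^{r-\alpha}$, we have $W=0$.

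Let $\alpha<r$. Then $p^{-r/\alpha}\sum_j|\eta_j|^r$ converges to a positive stable law of index $\alpha/r$. If $\alpha>2$ and $p/N^\kappa\to0$, then $b_N=\sqrt N$. The entries with $|\zeta_j|>1$ contribute $O_\PP(N^{1-r/2}p^{r/\alpha-1})=o_\PP(1)$ to $R_N$, so the triple is $(\E\eta_1^2,0,0)$.

In the remaining cases $b_N=N^{1/r}p^{1/\alpha-1/r}$ is of larger order than $N^{1/2}$ and $N^{1/\alpha}$. So the column sums tend to $0$, and $R_N=p^{-r/\alpha}\sum_j|\eta_j|^r+o_\PP(1)$. The triple is $(0,0,W)$ with $W$ stable. Finally, $\Theta_N(u)\ge\frac u2\,p\,\PP(u/2<v_1\le u)\ge cu^{1-\alpha/r}$ for $u\ge2N/p$, which gives $(A_2)$.
\end{proof}

\subsection{Comparison with the literature}

For $1<q\le2$, Theorem 1.1 of \cite{ALSS} assumes centered features with $2q'+\eps$ moments, an independent noise, and $N\lesssim p_*^{2/q'}$. The window in \cite{BS} is of the same order, with sub-Gaussian features. In Example~\ref{ex:moments}, Theorem~\ref{thm:BO} needs $q'$ moments of the absorbing features and $N(\log N)^{6q'}\le p_*$. Theorem~\ref{thm:intro} shows that the exponent $q'$ cannot be lowered if the loss is to remain quadratic. Below this exponent overfitting can still be benign, but the loss is no longer determined by the covariance.

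In other respects \cite{ALSS} is more general. Its bounds are non-asymptotic, and it covers asymmetric, non-identically distributed and some dependent features. Our results are limit theorems, and the classification does not cover $q=1$.

Norms spanned by independent variables and by L\'evy integrals in $L^r$ are classical in Banach space theory \cite{Ros,JMST}. The point here is that they govern exact interpolation, in a range where the random norm need not be uniformly close to its limit.

\subsection{Overview of the proof}

We guess a dual vector whose $i$-th coordinate depends only on the $i$-th observation. From it we build a primal vector of matching norm that nearly interpolates. A small reserve of columns then removes the remaining error, by an adaptation of the golfing scheme of Gross \cite{Gross}. This proves Theorem~\ref{thm:loss}.

Uniform convexity, whose use for interpolants was developed in \cite{KB}, then forces the true interpolant to be close to our primal vector. The difference has a small norm and nearly vanishes on the sample, so ordinary uniform convergence applies to it.

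\section{Proof of Theorems~\ref{thm:loss} and~\ref{thm:BO}}\label{sec:proofs}

\subsection{Preliminary estimates and proof of Lemma~\ref{lem:triple}}

Consider a sum of independent variables with values in $[0,M]$, and let $m$ be its mean. Its variance is at most $Mm$, so it exceeds $m/2$ with probability at least $1-4M/m$. Apply this to $v_j\1\{v_j\le M\}$ and to $N\pi_j\min\{\omega(\zeta_j),p_*/N\}$. Both are at most $v_j$, so $(A_1)$ gives
\begin{equation}\label{eq:tight}
\sup_N\Theta_N(M)<\infty\ \text{ for every }M,\qquad N\,\E\min\{\omega(\zeta),p_*/N\}\le C.
\end{equation}
Let $\zeta^{(1)},\dots,\zeta^{(N)}$ be independent copies of $\zeta$, let $|\lambda_i|\le1$, and let $D\subset\{|z|>1\}$. Then
\begin{equation}\label{eq:sums}
\E\Bigl|\sum_i\lambda_i\zeta^{(i)}\1\{|\zeta^{(i)}|\le K\}\Bigr|^b\le C_{K,b},\qquad
\E\Bigl|\sum_i\lambda_i\zeta^{(i)}\1\{\zeta^{(i)}\in D\}\Bigr|^r\le CN\,\E|\zeta|^r\1\{\zeta\in D\}.
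\end{equation}
The first bound is Rosenthal's inequality. For the second, use $|\sum x_i|^r\le n^{r-1}\sum|x_i|^r$, where $n$ is the number of nonzero terms. Given one nonzero term, $n-1$ is dominated by a binomial variable with bounded mean.

\begin{proof}[Proof of Lemma~\ref{lem:triple}]
Let $\mu_N$ be the law of $\zeta$. By \eqref{eq:tight}, the measures $N\min\{z^2,1\}\mu_N$ are bounded and tight. Along a subsequence they converge weakly to some $a\delta_0+\min\{z^2,1\}\Pi$, and $R_N$ converges in law to some $R$. The first convergence is equivalent to that of the column sums \cite[Chapter 15]{Kal}.

By \eqref{eq:tight}, the measure $\mathsf m=a\delta_0+\omega\Pi$ is finite. Choose $K_N\to\infty$ so slowly that $K_N\le\log(p_*/N)$ and
\begin{equation}\label{eq:canonical}
N\omega(z)\1\{|z|\le K_N\}\mu_N(dz)\to\mathsf m\quad\text{weakly}.
\end{equation}
The sum $\sum_jv_j\1\{|\zeta_j|\le K_N\}$ has variance at most $CK_N^rN/p_*\to0$, so it converges in probability to $\mathsf m(\R)$. Therefore
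\begin{equation}\label{eq:private}
\sum_jv_j\1\{|\zeta_j|>K_N\}\Longrightarrow W=R-\mathsf m(\R),\qquad e_N:=N\PP(|\zeta|>K_N)\to0.
\end{equation}
As the limit of a nonnegative null array, $W$ is nonnegative and infinitely divisible. Chernoff's bound and $(A_2)$ give $\PP(R<c_0u^\theta/2)\le\exp(-c_0u^{\theta-1}/8)$ for $0<u\le1$. So $R$ has all negative moments, and the triple is admissible.

If $(a,\Pi)\ne0$, then $\Theta_N(u)\ge N\E\omega(\zeta)\1\{|\zeta|\le K\}\ge c$ for a fixed $K$ and all $u\ge K^rN/p_*$. This gives $(A_2)$.

Finally, let $W$ have drift $w_0$ and L\'evy measure $\Xi$. Let $p=|J^c|$, and let $L=L_N\to\infty$ slowly. Take for $N\mu_N$ the symmetrization of the sum of four measures:
\begin{itemize}
\item the restriction of $\Pi$ to $\{1/L\le|z|\le L\}$;
\item a mass $w_0L^{-r}$ at $L$;
\item the image of $(N/p)\,\Xi|_{[1/L,\infty)}$ under $v\mapsto(vp/N)^{1/r}$;
\item the remaining mass, which is $N-o(N)$, at $\sqrt{a/N}$.
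\end{itemize}
The second and third masses tend to zero, so the column sums have the required limit. The first, second and fourth parts contribute $\int\omega\,d\Pi$, $w_0$ and $a$ to $R_N$, up to $o_\PP(1)$. The terms $v_j$ coming from the third part converge to a Poisson process of intensity $\Xi$.
\end{proof}

\subsection{Two propositions on random matrices}

Let $\bZ=(\zeta_{ij})$ be the matrix of the unscaled features. Write $v_{ij}=N\pi_j\omega(\zeta_{ij})$ and $W_i=\sum_jv_{ij}\1\{|\zeta_{ij}|>K_N\}$. We use normalized norms:
\[
|y|_b^b=\frac1N\sum_i|y_i|^b\ \text{ on }\R^N,\qquad |\nu|_b^b=\sum_j\pi_j|\nu_j|^b\ \text{ on }\R^{J^c}.
\]
The corresponding scalar products are both denoted by $[\cdot,\cdot]$. Put $(T\nu)_i=N\sum_j\pi_j\zeta_{ij}\nu_j$. The substitution $\tau_j\beta_j=N\pi_j\nu_j$ gives
\begin{equation}\label{eq:scaling}
\bX_{J^c}\beta=T\nu,\qquad\frac{\|\tau\|_r}N\|\beta\|_q=|\nu|_q,\qquad[\blam,T\nu]=[\bZ^\top\blam,\nu].
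\end{equation}
We abbreviate $\cL=\cL(\xi)$.

\begin{Proposition}[Approximate primal and dual solutions]\label{prop:cert}
Suppose that $p_*/N\to\infty$ and that the design has an admissible triple. Let $\bxi$ be as in Theorem~\ref{thm:loss} and let $\eps>0$. There are a continuous, compactly supported function $\ell$ with $F(\ell(\xi,W)-\lambda_*)\le\eps$ and a vector $\nu^0=\nu^0(\bxi,\bZ)$ such that, for $\blam=(\ell(\xi_i,W_i))_i$ and with probability tending to one,
\[
|\bZ^\top\blam|_r\le\cL^{q-1}+\eps,\quad|\nu^0|_q\le\cL+\eps,\quad|T\nu^0-\bxi|_s\le\eps,\quad\min\{[\blam,\bxi],[\blam,T\nu^0]\}\ge\cL^q-\eps .
\]
Moreover, $N\sum_j\pi_j\zeta_j\nu^0_j\to0$ in probability for an independent row $(\zeta_j)_j$.
\end{Proposition}

Let $(W(t))_{t\le1}$ be a subordinator with $W(1)=W$, independent of $\xi$.

\begin{Proposition}[Exact interpolation from a reserve]\label{prop:inverse}
Grant Assumption~\ref{ass}, with the triple $(a,\Pi,W)$, and let $0<\rho<1/2$. There is $I_0\subset J^c$ with $\pi(I_0)\to1-\rho$ such that the features in $I_0$ form a design with the triple $(a,\Pi,W(1-\rho)/(1-\rho))$. There are also a linear map $B$ and an event $\Omega_N$, both determined by the columns outside $I_0$, such that $\PP(\Omega_N)\to1$, $TB=\mathrm{Id}$ on $\Omega_N$, and
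\[
\E\,|By|_q\1_{\Omega_N}\le C_\rho|y|_s\qquad\text{for every fixed }y\in\R^N.
\]
\end{Proposition}

\subsection{Proof of Theorem~\ref{thm:loss}}

Let $\cL_N(y)=\min\{|\nu|_q:T\nu=y\}$. By \eqref{eq:scaling} we must show that $\cL_N(\bxi)\to\cL$. H\"older's inequality gives $\cL_N(\bxi)\ge[\blam,\bxi]/|\bZ^\top\blam|_r$, so the lower bound follows from Proposition~\ref{prop:cert}.

For the upper bound, fix $\rho$. The triple of $I_0$ is admissible, because $\E e^{-tW(1/2)}=(\E e^{-tW})^{1/2}$ shows that $W(1/2)$ has all negative moments if $W$ does. Let $F_\rho$ and $\cL_\rho$ correspond to this triple.

Apply Proposition~\ref{prop:cert} on $I_0$ and divide the primal vector by $\pi(I_0)$. We obtain $\nu'$, determined by $\bxi$ and the columns in $I_0$, such that
\[
|T\nu'-\bxi|_s\le\eps,\qquad|\nu'|_q\le(\cL_\rho+\eps)/\pi(I_0)
\]
with probability tending to one. On $\Omega_N$, the vector $\nu'+B(\bxi-T\nu')$ interpolates $\bxi$. By independence and Markov's inequality, the correction has norm at most $C_\rho\sqrt\eps$ with probability at least $1-\sqrt\eps-o(1)$. Letting $\eps\to0$ gives $\cL_N(\bxi)\le\cL_\rho/(1-\rho)+o_\PP(1)$.

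It remains to check that $\limsup_{\rho\to0}\cL_\rho\le\cL$. Fix $\eps>0$ and let $D_\rho=\{W(1-\rho)\ge(1-\eps)W\}$, so that $\PP(D_\rho)\to1$. Suppose that $F_\rho(\lambda)\le1$. Since $F$ is monotone in $|\lambda|$ (see Section~\ref{sec:limit}), we have $F(\lambda\1_{D_\rho})\le(1-\eps)^{-1}$. Thus
\[
\E\lambda\xi\le(1-\eps)^{-1/r}\cL+\E|\lambda\xi|\1_{D_\rho^c}.
\]
If $(a,\Pi)\ne0$, the last term is at most $C\|\xi\1_{D_\rho^c}\|_{L^s}$, by \eqref{eq:lowerS} below. Otherwise it is at most $(\E W(1/2)^{1-q}|\xi|^q\1_{D_\rho^c})^{1/q}$, by H\"older's inequality. Both bounds tend to zero with $\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:BO}}

\emph{Step 1: localization.} Write $\|\delta\|=\|\Sigma_J^{1/2}\delta\|_2$. Let $\hat\delta=\hat\beta_J-\beta_J^*$, and let $\hat\nu$ correspond to $\hat\beta_{J^c}-\beta^*_{J^c}$ through \eqref{eq:scaling}. The vector $\beta^*+\cA[\bxi]$ interpolates the data, so
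\[
\|\hat\beta_{J^c}-\beta_{J^c}^*\|_q\le2\|\beta^*\|_q+\|\cA[\bxi]\|_q .
\]
By Theorem~\ref{thm:loss}, the pair $(\delta,\nu)=(\hat\delta,\hat\nu)$ therefore satisfies
\begin{equation}\label{eq:near}
\bX_J\delta+T\nu=\bxi,\qquad|\nu|_q\le\cL+o_\PP(1).
\end{equation}
So does $(0,\nu^1)$, where $\nu^1$ attains $\cL_N(\bxi)$. If $\|\hat\delta\|>1$, we replace $(\hat\delta,\hat\nu)$ by the convex combination of these two pairs for which $\|\delta\|=1$. We thus have a pair satisfying \eqref{eq:near} and $\|\delta\|\le1$.

\emph{Step 2: $\nu$ is close to $\nu^0$.} Take $\ell,\blam,\nu^0$ from Proposition~\ref{prop:cert}. Uniformly over deterministic $\delta'$ with $\|\delta'\|\le1$, three facts hold.
\begin{itemize}
\item The mean of $[\blam,\bX_J\delta']$ is $\E\ell(\xi,W)\langle X_J,\delta'\rangle+o(1)$. Indeed, $\E\ell(x,W_1)\to\E\ell(x,W)$ boundedly, and the law of $\xi$ is fixed.
\item This main term is at most $C\eps^{1/r}$ in modulus, by \eqref{eq:coercive} and because $\E\lambda_*X_J=0$.
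\item The supremum of the deviations from the mean has expectation at most $\|\ell\|_\infty\sqrt{|J|/N}$.
\end{itemize}
So $[\blam,T\nu]\ge\cL^q-C\eps^{1/r}$ with probability tending to one. Then
\[
\Bigl|\frac{\nu+\nu^0}2\Bigr|_q\ge\frac{[\blam,T\nu]+[\blam,T\nu^0]}{2|\bZ^\top\blam|_r}\ge\cL-C\eps^{1/r},
\]
while $|\nu|_q$ and $|\nu^0|_q$ are at most $\cL+\eps$. By the uniform convexity of $L^q$, we get $|\nu-\nu^0|_q\le\eps'$, where $\eps'$ does not depend on $N$ and tends to zero with $\eps$.

\emph{Step 3: uniform convergence.} Put $G_{\delta',\nu'}(X)=\langle X_J,\delta'\rangle+N\sum_j\pi_j\zeta_j\nu'_j$. Consider the functions
\[
\min\bigl\{1,\,|G_{\delta',\nu'}|\,\1\{R_N\le M\}\bigr\},\qquad\|\delta'\|\le1,\quad|\nu'|_q\le\eps'.
\]
By symmetrization and contraction \cite{LT}, the expected supremum of their empirical deviations is at most
\[
4\sqrt{|J|/N}+4\eps'\,\E|\bZ^\top\boldsymbol\epsilon|_r .
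\]
Here $\epsilon_i$ is an independent sign multiplied by $\1\{\sum_jv_{ij}\le M\}$. In column $j$, the contraction principle lets us replace this indicator by $\1\{v_{ij}\le M\}$. Then \eqref{eq:sums} gives $\E|\bZ^\top\boldsymbol\epsilon|_r^r\le C(1+\Theta_N(M))\le C_M$.

On the sample, $G_{\delta,\nu-\nu^0}$ takes the values $\bxi-T\nu^0$. On a new point, $G_{0,\nu^0}\to0$ in probability. Hence
\[
\limsup_N\E\min\{1,|G_{\delta,\nu}(X)|\}\le\sup_N\PP(R_N>M)+\eps+C_M\eps'.
\]
Letting $\eps\to0$ and then $M\to\infty$ shows that $G_{\delta,\nu}(X)\to0$ in probability.

\emph{Step 4: conclusion.} Changing the sign of the new $X_{J^c}$ preserves all laws. So $\langle X_J,\delta\rangle$ and $G_{0,\nu}(X)$ tend to zero separately. The moment equivalence and the Paley--Zygmund inequality give $\PP_X(|\langle X_J,\delta\rangle|\ge c\|\delta\|)\ge c$, and hence $\|\delta\|\to0$ in probability. In particular, with probability tending to one, no replacement was made in Step 1.

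If $\zeta$ is a multiple of a fixed $\eta\in L^2$, Khintchine's and Jensen's inequalities give $\E|\sum c_j\eta_j|\ge c\,\E|\eta|\,(\sum c_j^2)^{1/2}$. The same Paley--Zygmund argument then yields $\E_XG_{0,\nu}^2\to0$ in probability. \qed

\section{Analysis of the hidden loss}\label{sec:limit}

With the norm $F^{1/r}$, the space $\cE$ is isometric to a closed subspace of an $L^r$ space, so it is uniformly convex. Since $F$ is convex and depends only on $|\lambda|$, it is monotone in $|\lambda|$. The Orlicz function above is doubling, so dominated almost sure convergence implies convergence in $\cE$.

\begin{proof}[Proof of Proposition~\ref{prop:score}]
\emph{Step 1: existence.} Removing an independent symmetric summand does not increase an $L^r$-norm. If $a>0$, keep only the Gaussian part of $S(\lambda)$. If $\Pi\ne0$, keep the jumps with $|z|>z_0$ for a small $z_0$, and consider the event that there is exactly one. This gives
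\begin{equation}\label{eq:lowerS}
\|S(\lambda)\|_{L^r}\ge c\|\lambda\|_{L^{\min\{r,2\}}}\qquad\text{if }(a,\Pi)\ne0,
\end{equation}
and \eqref{eq:coercive} follows. If $(a,\Pi)=0$, use
\[
\E|\lambda Z|\le(\E W|\lambda|^r)^{1/r}\,(\E W^{1-q}\,\E|Z|^q)^{1/q}.
\]

So $\lambda\mapsto\E\lambda\xi$ is a nonzero continuous functional on $\cE$. The maximizer $\lambda_*$ exists, is unique, and is characterized by
\begin{equation}\label{eq:weakFOC}
\E\lambda'\xi=\E S(\lambda')\phi(S(\lambda_*))+\E W\lambda'\phi(\lambda_*)\qquad\text{for all $\lambda'$ in a dense subset of }\cE.
\end{equation}
The choice $\lambda'=\lambda_*$ and H\"older's inequality give $\E\lambda_*\xi=F(\lambda_*)=\cL^q$.

\emph{Step 2: integration by parts.} Call $f$ a \emph{test function} if it is odd and $f'$ is continuous, compactly supported and satisfies $0\le f'\le\phi'$. Define $h_{f,\lambda}$ as in \eqref{eq:FOC}, with $f$ in place of $\phi$. Let $0\neq\lambda\in\cE$, and let $\lambda'$ be bounded and supported on $\{|\lambda|+W\le M\}$. Then
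\begin{equation}\label{eq:IBP}
\E S(\lambda')f(S(\lambda))=\E\lambda'h_{f,\lambda}(\lambda).
\end{equation}
This is Gaussian integration by parts for the Gaussian component, and Mecke's formula for the jumps.

Take test functions with $f_n'\uparrow\phi'$. Since $S=S(\lambda)$ is symmetric, $\E f_n(S+x)=\int_0^x\E f_n'(S+u)\,du$. Hence $h_{f_n,\lambda}(t)\uparrow h_\lambda(t)$ for $t>0$. With $\lambda'=\lambda\1\{|\lambda|+W\le M\}$, the left side of \eqref{eq:IBP} stays bounded. So $h_\lambda(t)<\infty$ for some $t>0$. For $x>0$ we have
\begin{equation}\label{eq:g}
g(x):=\E\phi(S+x)=\frac12\,\E\int_{|S|-x}^{|S|+x}\phi'(u)\,du\asymp x\,\E(|S|+x)^{r-2},
\end{equation}
with constants depending only on $r$. Thus $g(2x)\le Cg(x)$.

It follows that $h_\lambda$ is finite and continuous on $\R$. It is odd, and it is strictly increasing and unbounded if $(a,\Pi)\ne0$. By dominated convergence, \eqref{eq:IBP} holds for $f=\phi$. The permitted $\lambda'$ are dense in $\cE$, so \eqref{eq:weakFOC} is equivalent to \eqref{eq:FOC}.
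\end{proof}

The next lemma replaces $\lambda_*$ and $\phi$ by bounded objects.

\begin{Lemma}\label{lem:approx}
For $\eps>0$ there are a test function $f$ and a continuous compactly supported $\ell$ such that $\lambda=\ell(\xi,W)$ and $y=h_{f,\lambda}(\lambda)+W\phi(\lambda)$ satisfy
\[
|\lambda|\le|\lambda_*|,\qquad F(\lambda-\lambda_*)\le\eps,\qquad\|y-\xi\|_{L^s}\le\eps,\qquad\min\{\E\lambda\xi,\E\lambda y\}\ge\cL^q-\eps.
\]
\end{Lemma}

\begin{proof}
The function $\psi$ is continuous on $\R\times[0,\infty)$, or on $\R\times(0,\infty)$ if $(a,\Pi)=0$. Let $\ell=\chi\psi$, where the cutoff $0\le\chi\le1$ is continuous and compactly supported in this domain.

Fix $f$ and let $\chi\uparrow1$. Then $\lambda\to\lambda_*$ in $\cE$, and $y\to y_f:=h_{f,\lambda_*}(\lambda_*)+W\phi(\lambda_*)$ almost surely. We claim that this convergence is dominated. We have $|\E f(S(\lambda)+x)|\le C_f\min\{|x|,1\}$. If $(a,\Pi)\neq0$, then \eqref{eq:g} gives $|\E\phi(S(\lambda_*)+x)|\ge c\min\{|x|,1\}$. So $|h_{f,\lambda}|\le C_f|h_{\lambda_*}|$, and \eqref{eq:FOC} gives $|y|\le C_f|\xi|$.

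Hence $y\to y_f$ in $L^s$, and $\E\lambda y\to\E\lambda_*y_f$. Now let $f'\uparrow\phi'$. Then $y_f\to\xi$ and $|y_f|\le|\xi|$, so dominated convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
As $\cL$ is a norm, a minimizer exists. The function $\cL^q/q$ is conjugate to $F/r$ on a uniformly convex space, so it is differentiable with gradient $\lambda_*$. Thus the residual of any minimizer satisfies $\E[\psi_\xi(\xi)X_J]=\E\lambda_*X_J=0$. By Theorem~\ref{thm:BO}, every solution $\beta$ of this equation is the limit of $\hat\beta_J$. This proves uniqueness and the remaining claims.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:LS}]
If $q=2$, or if $\Pi=0$ and $W=0$, then $h_{\lambda_*}+W\phi$ is linear. So the score is linear, and the equation of Corollary~\ref{cor:limit} is that of least squares.

In every other case the score is not linear. Let first $r>2$. If $\Pi\ne0$, then \eqref{eq:g} gives $h_{\lambda_*}(t)\ge ct^{r-1}$, so $\psi_\xi(x)/x\to0$ as $x\to\infty$. If $\Pi=0$, then $h_{\lambda_*}$ is linear. In this case $\psi(x,w)/x$ is nonincreasing in $x>0$, and strictly decreasing when $w>0$.

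Let now $r<2$, and put $k=a\,\E\phi'(S(\lambda_*))$. By \eqref{eq:g} and dominated convergence, $h_{\lambda_*}(t)/t\to k$ as $t\to\infty$. So $\psi(x,w)/x\to1/k\in(0,\infty]$, and Fatou's lemma gives $\liminf\psi_\xi(x)/x\ge1/k$. On the other hand $\psi(1,w)\le1/k$, with strict inequality if $\Pi\ne0$ or $w>0$. Thus $\psi_\xi(1)<1/k$.

Changing the sign of $\xi$ on an event changes the sign of $\lambda_*$ there and preserves the law of $S(\lambda_*)$. So $\psi_\xi$ depends only on the law of $|\xi|$. Let $|\xi|$ be half-normal. Since $\psi_\xi$ is continuous and not linear, there is $b:\R_+\to[-1,1]$ with
\[
\E\, b(|\xi|)\,|\xi|=0,\qquad\E\, b(|\xi|)\,\psi_\xi(|\xi|)\ne0 .
\]
Give $\xi$ a sign with conditional mean $b(|\xi|)$. Then $\E\xi=0$ and $\E\psi_\xi(\xi)\ne0$, so $\beta_\infty\ne0$.
\end{proof}

\section{Proofs of the results on efficiency and robustness}\label{sec:stat}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
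\emph{Step 1: the dual solution.} Let $Z_j$ be the columns of $\bZ$. Since $(a,\Pi)\ne0$, the variable $\|Z_j\|_2$ is tight and exceeds a positive constant with probability bounded below. For large $K$, symmetry then gives $\E Z_jZ_j^\top\1\{\|Z_j\|_2\le K\}\succeq(c/N)\mathrm{Id}$.

Apply the matrix Chernoff bound \cite[Theorem 1.1]{Tro} to the matrices $\pi_jZ_jZ_j^\top\1\{\|Z_j\|_2\le K\}$, whose norms are at most $K^2/p_*$. With probability at least $1-Ne^{-cp_*/N}$,
\begin{equation}\label{eq:smin}
|\bZ^\top x|_r\ge|\bZ^\top x|_2\ge c|x|_2\qquad\text{for all }x\in\R^N.
\end{equation}
On this event $\cL_N^q/q$ is differentiable. Its gradient at $y$, with respect to $[\cdot,\cdot]$, is the maximizer $\hat\lambda(y)$ of $[x,y]-|\bZ^\top x|_r^r/r$.

Let $\nu^1$ attain $\cL_N(\bxi)$, and let $\blam$ come from Proposition~\ref{prop:cert}. The vectors $\bZ^\top\hat\lambda(\bxi)$ and $\bZ^\top\blam$ have norms at most $\cL^{q-1}+\eps$. Their scalar products with $\nu^1$ are at least $\cL^q-\eps$. Both statements hold with probability tending to one. Uniform convexity of $L^r$ and \eqref{eq:smin} then give $|\hat\lambda(\bxi)-\blam|_2\le\eps'$, where $\eps'\to0$ with $\eps$.

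\emph{Step 2: asymptotic linearity.} We use a contiguity argument in the manner of Jure\v ckov\'a \cite{Jur}. Write $U_i$ for the rows of $\bX_J$. For $t\in\R^J$, put $\bxi^t=\bxi-\bX_Jt/\sqrt N$ and
\[
V_N(t)=\frac1{\sqrt N}\sum_i\hat\lambda_i(\bxi^t)U_i,\qquad V_N^\ell(t)=\frac1{\sqrt N}\sum_i\ell(\xi_i^t,W_i)U_i .
\]
The $U_i$ are centered and independent of $(\bxi,\bZ)$. So Step 1 and Chebyshev's inequality show that, for $t=0$,
\begin{equation}\label{eq:negl}
\lim_{\eps\to0}\limsup_N\PP\bigl(\|V_N(t)-V_N^\ell(t)\|_2>c\bigr)=0\qquad\text{for all }c>0.
\end{equation}
Finite Fisher information makes the law of $(\bX_J,\bxi^t,\bZ)$ contiguous to that of $(\bX_J,\bxi,\bZ)$ \cite[Chapters 6 and 7]{vdV}. Hence \eqref{eq:negl} holds for every fixed $t$.

The variance of $V_N^\ell(t)-V_N^\ell(0)$ tends to zero, because $\ell$ is bounded and uniformly continuous. Its mean tends to $-\E[\ell(\xi,W)\varsigma(\xi)]\,\Sigma_Jt$, because $\mathsf f'\in L^1$. By \eqref{eq:lowerS}, $\ell(\xi,W)\to\lambda_*$ in $L^2$ as $\eps\to0$. Therefore
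\[
V_N(t)=V_N(0)-b\,\Sigma_Jt+o_\PP(1),\qquad V_N(0)\Longrightarrow\mathcal N(0,\E\lambda_*^2\,\Sigma_J),
\]
where $b=\E\lambda_*\varsigma(\xi)=\int\mathsf f\,d\psi_\xi>0$. Since $-V_N$ is the gradient of a convex function, the expansion is uniform on compact sets.

\emph{Step 3: conclusion.} Let $\hat t=\sqrt N(\hat\beta_J-\beta^*_J)$ and $t_0=(b\Sigma_J)^{-1}V_N(0)$. By Theorem~\ref{thm:BO}, $\hat\beta_J$ is bounded in probability. The first order condition in \eqref{eq:FSD} then gives
\[
V_N(\hat t)=O_\PP\bigl(\sqrt N(\|\tau\|_r/N)^q\bigr)=o_\PP(1).
\]
Suppose that $\hat t=t_0+xe$ for a unit vector $e$ and some $x\ge c$. By monotonicity,
\[
\langle V_N(\hat t),e\rangle\le\langle V_N(t_0+ce),e\rangle=-cb\langle\Sigma_Je,e\rangle+o_\PP(1).
\]
This event therefore has vanishing probability, so $\hat t-t_0\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
\emph{Step 1: the rows have almost disjoint supports.} Here $r=\infty$ is allowed. Call an entry of $\mathbb H=(\eta_{ij})$ large if its modulus exceeds $p^{3/(4\alpha)}$. The probability that some column has two large entries is at most $CN^2p^{-1/2}\to0$.

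Let $M_i$ be the $\ell_r$-norm of the large entries of row $i$. The variable $p^{-1/\alpha}M_i$ is tight, and
\[
\PP(M_i\le tp^{1/\alpha})\le e^{-t^{-\alpha}/2}\qquad\text{for }t\ge1/N.
\]
So the i.i.d.\ weights $w_i=\min\{(p^{1/\alpha}/M_i)^q,N\}$ satisfy $\E w_1\ge c$ and $\E w_1^2\le C$. With probability tending to one, none of them equals $N$.

Put $c_1=(1/\alpha-1/r)/4$. By Markov's inequality, with probability tending to one, the other entries of every row have $\ell_r$-norm at most $N^2p^{1/\alpha-c_1}$. On these events,
\[
\|\mathbb H^\top x\|_r=\bigl(1+O(N^4p^{-c_1})\bigr)\,\|(M_ix_i)_i\|_r\qquad\text{for all }x\in\R^N.
\]
By duality,
\begin{equation}\label{eq:weighted}
\eps_N^qp^{q/\alpha}\,\|\cA[y]\|_q^q=\bigl(1+O(N^4p^{-c_1})\bigr)\sum_iw_i|y_i|^q\qquad\text{for all }y\in\R^N.
\end{equation}

\emph{Step 2: the estimation block.} Let $U_i$ be the rows of $\bX_J$. With probability tending to one, $\max_i|\xi_i|\le N^{2/\gamma}$ and $\max_i\|U_i\|_2\le N$. Let $\Gamma_N(\delta)$ be the objective in \eqref{eq:FSD} at $\beta_J^*+\delta$, multiplied by $\eps_N^qp^{q/\alpha}/N$. For $A_0$ large and $\delta$ fixed, \eqref{eq:weighted} gives
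\[
\Gamma_N(\delta)-\Gamma_N(0)=\frac1N\sum_iw_i\bigl(|\xi_i-\langle U_i,\delta\rangle|^q-|\xi_i|^q\bigr)+o_\PP(1)=\E w_1\,\Gamma(\delta)+o_\PP(1),
\]
where $\Gamma(\delta)=\E(|\xi-\langle X_J,\delta\rangle|^q-|\xi|^q)$. The law of large numbers applies because $\E|\xi|^{q-1}<\infty$.

The assumptions on $\xi$ give $\Gamma(\delta)>0$ for $\delta\ne0$. Since $\Gamma_N$ is convex, the approximation is uniform on compact sets \cite{Pol}. Hence $\hat\beta_J\to\beta_J^*$ in probability.

If $q=1$ and the labels in a set $I$ are replaced, the average above changes by at most $\frac2N\sum_{i\in I}w_i|\langle U_i,\delta\rangle|=O_\PP(\sqrt{|I|/N})$. The conclusion is the same.

\emph{Step 3: the absorption block.} Its contribution to the risk is $\eps_N^2\,\E\eta_1^2\,\|\hat\beta_{J^c}\|_2^2$. Since $\|\cdot\|_2\le\|\cdot\|_q$, \eqref{eq:weighted} bounds it by $N^Cp^{-2/\alpha}$, with $C$ depending only on $q$ and $\gamma$. This tends to zero for $A_0$ large.
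\end{proof}

\section{Dvoretzky--Milman type results without moments}\label{sec:DM}

Throughout this section $d_N=(N/p_*)^{1/r}$.

\subsection{Proof of Proposition~\ref{prop:cert}}

Take $f,\ell,\lambda,y$ from Lemma~\ref{lem:approx}, applied with $\eps/2$, and let $\lambda_i=\ell(\xi_i,W_i)$. Call an entry \emph{large} if $|\zeta_{ij}|>K_N$, and let $n_j$ count the large entries of column $j$. Define
\[
\nu^0_j=\begin{cases}f\bigl((\bZ^\top\blam)_j\bigr)&\text{if }n_j=0,\\ \phi(\lambda_i\zeta_{ij})&\text{if the only large entry of column $j$ is in row }i,\\ 0&\text{if }n_j\ge2.\end{cases}
\]

\emph{Step 1: conditioning.} Let $\cG$ be generated by $\bxi$ and by the positions and values of the large entries. Then $\blam$ is $\cG$-measurable. Given $\cG$, the other entries are independent copies of $\bar\zeta$, the variable $\zeta$ conditioned on $|\zeta|\le K_N$. By \eqref{eq:canonical}, the measures $\mathsf m_N=N\omega\cdot\mathrm{law}(\bar\zeta)$ converge weakly to $\mathsf m$.

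By \eqref{eq:private}, the empirical law of the pairs $(\xi_i,W_i)$ converges to the law of $(\xi,W)$, and $\sum_j\pi_j\1\{n_j\ge1\}\to0$. Passing to subsequences, we may assume that both limits hold almost surely.

Let $S_N=\sum_i\lambda_i\bar\zeta_i$, with $\bar\zeta_i$ independent copies of $\bar\zeta$. Given $\cG$,
\[
\log\E e^{itS_N}=-\frac1N\sum_i\int\frac{1-\cos(t\lambda_iz)}{\omega(z)}\,\mathsf m_N(dz)+o(1)\longrightarrow-\E\Psi(t\lambda).
\]
So $S_N\Rightarrow S(\lambda)$. The bounds \eqref{eq:sums} also hold for $\bar\zeta$. Together with the tightness of $(\mathsf m_N)$, they show that $|S_N|^r$ is uniformly integrable.

Given row $i$, with $\zeta_{ij}$ large, $n_j-1$ is binomial with mean at most $e_N$. Since $W_i|\lambda_i|^r\le C$, this gives
\begin{equation}\label{eq:collisions}
\E\sum_j\pi_jn_j^r\,\1\{n_j\ge2\}\sum_i|\lambda_i\zeta_{ij}|^r\1\{|\zeta_{ij}|>K_N\}\le Ce_N.
\end{equation}

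\emph{Step 2: the two norms.} The columns with $n_j=0$ are conditionally i.i.d., and $\max_j\pi_j\to0$. By the law of large numbers, they contribute $\E|S(\lambda)|^r+o_\PP(1)$ to $|\bZ^\top\blam|_r^r$, and $\E|f(S(\lambda))|^q+o_\PP(1)$ to $|\nu^0|_q^q$.

On the other columns, split $\bZ^\top\blam$ into the parts coming from small and from large entries. The $r$-th power of the norm of the first part has mean at most $Ce_N$. By \eqref{eq:collisions}, that of the second is at most
\[
\frac1N\sum_iW_i|\lambda_i|^r+o_\PP(1)=\E W|\lambda|^r+o_\PP(1).
\]
The same quantity bounds the contribution of these columns to $|\nu^0|_q^q$. As $|f|^q\le|\phi|^q=|\cdot|^r$, both $|\bZ^\top\blam|_r^r$ and $|\nu^0|_q^q$ are at most $F(\lambda)+o_\PP(1)\le\cL^q+o_\PP(1)$.

\emph{Step 3: approximate interpolation.} Put $y_i=h_{f,\lambda}(\lambda_i)+W_i\phi(\lambda_i)$. We show that $|T\nu^0-(y_i)_i|_s\to0$ in probability.

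The large entries of row $i$ contribute $W_i'\phi(\lambda_i)$ to $(T\nu^0)_i$, where $W_i'$ is the part of $W_i$ coming from columns with $n_j=1$. The variables $(W_i-W_i')|\phi(\lambda_i)|$ are uniformly bounded and have mean at most $Ce_N$. So $W_i'$ may be replaced by $W_i$.

Given $\cG$, the small entries contribute a sum of independent terms $N\pi_j\zeta_{ij}\nu_j^0$. Those with $n_j\ge1$ are centered. Those with $n_j=0$ have mean
\[
\pi_j\int\frac{z\,g_i(\lambda_iz)}{\omega(z)}\,\mathsf m_N(dz),\qquad g_i(x)=\E\bigl[f(S_N-\lambda_i\bar\zeta_i+x)\,\big|\,\cG\bigr].
\]
The odd functions $g_i$ and their derivatives converge to $\E f(S(\lambda)+x)$ and its derivative, uniformly in $i$ and $x$. Hence the conditional mean of the whole sum is $h_{f,\lambda}(\lambda_i)+o(1)$, uniformly in $i$.

For the fluctuations, let $\bar\nu_j=\|f\|_\infty$ if $n_j=0$, and $\bar\nu_j=|\nu_j^0|$ otherwise. Then $\sum_j\pi_j\bar\nu_j^q\le C$ and $N\pi_j\bar\nu_j^q\le C$. The second bound gives $N\pi_j\bar\nu_j\le Cd_N$. Thus, for $b\ge2$,
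\begin{equation}\label{eq:leak}
\sum_j(N\pi_j\bar\nu_j)^b\,\E|\bar\zeta|^b\le Cd_N^{b-1}\Bigl(\sum_j\pi_j\bar\nu_j\Bigr)N\E|\bar\zeta|^b\le Cd_N^{b-1}K_N^b\to0 .
\end{equation}
Rosenthal's inequality proves the claim. The stated bounds on $|T\nu^0-\bxi|_s$, $[\blam,\bxi]$ and $[\blam,T\nu^0]$ now follow from the law of large numbers and Lemma~\ref{lem:approx}.

\emph{Step 4: a new row.} By \eqref{eq:leak} with $b=2$, its small entries contribute $o_\PP(1)$. For the large ones, H\"older's inequality gives
\[
\E\sum_jN\pi_j|\nu_j^0\zeta_j|\,\1\{|\zeta_j|>K_N,\ v_j\le M\}\le Ce_N^{1/q}\,\Theta_N(M)^{1/r}\to0 .
\]
Finally, $\PP(\max_jv_j>M)\le\PP(R_N>M)$, which is uniformly small for large $M$. \qed

\subsection{Proof of Proposition~\ref{prop:inverse}}

We first build an approximate inverse from one block of columns.

\begin{Lemma}\label{lem:block}
Let $I\subset J^c$ and $N/p_*\le u\le1$. Put $\Theta_I=\sum_{j\in I}\E v_j\1\{v_j\le u\}$, and suppose that $u\le\Theta_I$. There is a linear map $B_I:\R^N\to\R^I$, determined by the columns in $I$, such that for fixed $y$
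\[
\E|B_Iy|_q\le\frac C{\Theta_I}|y|_s,\qquad\bigl(\E|y-TB_Iy|_s^s\bigr)^{1/s}\le C\Bigl(\sqrt{\frac u{\Theta_I}}+\frac{\sqrt{d_N}}{\Theta_I}\Bigr)|y|_s .
\]
\end{Lemma}

\begin{proof}
By \eqref{eq:tight}, $c_N=\PP(|\zeta|\le1)^{N-1}$ is bounded below. For $j\in I$ put $(B_Iy)_j=H_j/(c_N\Theta_I)$, where, with $0/0=0$,
\[
H_j=\sum_iy_i\,\frac{\omega(\zeta_{ij})}{\zeta_{ij}}\,\1\{v_{ij}\le u\}\,\1\{|\zeta_{lj}|\le1\text{ for all }l\ne i\}.
\]
If no entry of the column exceeds $1$ in modulus, then $H_j=\sum_iy_i\zeta_{ij}$. Otherwise at most one term is nonzero. So Rosenthal's inequality gives, for $1\le b\le s$,
\begin{equation}\label{eq:H}
\E|H_j|^b\le C|y|_s^b\Bigl(1+N\E|\zeta_j|^{(r-1)b}\1\{|\zeta_j|>1,\ v_j\le u\}\Bigr).
\end{equation}
With $b=q$ we get $\sum_j\pi_j\E|H_j|^q\le C(1+\Theta_N(1))|y|_s^q$. This proves the first bound.

We have $(TB_Iy)_l=(c_N\Theta_I)^{-1}\sum_jN\pi_j\zeta_{lj}H_j$. The terms with $i=l$ give $y_l$ times a sum of independent variables in $[0,u/(c_N\Theta_I)]$ with total mean one. In $L^s$, this sum is within $C\sqrt{u/\Theta_I}$ of one.

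The terms with $i\ne l$ give
\[
(c_N\Theta_I)^{-1}\sum_jN\pi_j\,\zeta_{lj}\1\{|\zeta_{lj}|\le1\}\,H_j^{(l)},
\]
where $H_j^{(l)}$ is defined with row $l$ deleted. It is independent of $\zeta_{lj}$ and satisfies \eqref{eq:H}. The summands are independent and symmetric. We have $N\pi_j\le d_N$. On $\{|\zeta_j|>1,\ v_j\le1\}$ we also have $N\pi_j|\zeta_j|^{r-1}\le d_N$. So, for $b\in\{2,s\}$, the $b$-th absolute moments of the summands add up to at most
\[
\frac CN\sum_j(N\pi_j)^b\,\E|H_j^{(l)}|^b\le Cd_N^{b-1}\bigl(1+\Theta_N(1)\bigr)|y|_s^b .
\]
Rosenthal's inequality completes the proof.
\end{proof}

\emph{Step 1: choice of the blocks.} Let $m_0=\lceil4\log_2N\rceil$. For $m\le m_0$ let $u_m=(c_2\rho/m^2)^{1/(1-\theta)}$, where $c_2$ is a small constant. For large $N$ these levels lie in the range of $(A_2)$.

Assign each index $j$ independently to $I_0$ with probability $1-\rho$, and to $I_m$ with probability $\rho/(2m^2)$. Discard the remaining indices. Consider the $O(\log N)$ families of numbers
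\[
(\pi_j)_j,\qquad\bigl(\E v_j\1\{v_j\le u_m\}\bigr)_j,\qquad\bigl(-\log\E\exp(-tv_j\1\{|\zeta_j|>K_N\})\bigr)_j,
\]
for $m\le m_0$ and integers $1\le t\le\log N$. By \eqref{eq:tight}, all these numbers are at most $C/N$. By $(A_1)$ and Jensen's inequality, each family has sum at most $C\log N$.

By Chebyshev's inequality, some assignment gives every block its expected share of every family, up to $N^{-1/3}$. We fix such an assignment. Then $\pi(I_0)\to1-\rho$. Also, the Laplace transform of $\sum_{j\in I_0}v_j\1\{|\zeta_j|>K_N\}$ converges at the integers to that of $W(1-\rho)$. Since laws on $[0,1]$ are determined by their moments, this identifies the triple of $I_0$.

At level $u_m$, condition $(A_2)$ gives
\[
\Theta_{I_m}\ge\frac{\rho\,c_0}{4m^2}\,u_m^\theta=\frac{c_0}{4c_2}\,u_m .
\]

\emph{Step 2: iteration.} Let $B_m$ be the map of Lemma~\ref{lem:block} for $I_m$ and $u_m$. By $(A_3)$, $\sqrt{d_N}\,m_0^{2/(1-\theta)}\to0$. So, for $c_2$ small and $N$ large,
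\[
\E|y-TB_my|_s\le\tfrac12|y|_s,\qquad\E|B_my|_q\le C_\rho\,m^{2/(1-\theta)}|y|_s .
\]
Let $Q_0=\mathrm{Id}$ and $Q_m=(\mathrm{Id}-TB_m)Q_{m-1}$. Put $Q=Q_{m_0}$ and $B'=\sum_{m\le m_0}B_mQ_{m-1}$, so that $TB'=\mathrm{Id}-Q$. The blocks are independent, and hence
\[
\E|Qy|_s\le N^{-4}|y|_s,\qquad\E|B'y|_q\le C_\rho\sum_mm^{2/(1-\theta)}2^{1-m}|y|_s\le C_\rho'|y|_s .
\]

\emph{Step 3: exact inversion.} Apply these bounds to the $N$ basis vectors. This gives $\E\|Q\|_{s\to s}\le N^{-3}$ and $\E\|B'\|_{s\to q}\le C_\rho'N$ for the normalized norms. So the event
\[
\Omega_N=\{\|Q\|_{s\to s}\le N^{-2},\ \|B'\|_{s\to q}\le N^2\}
\]
has probability tending to one. On it, $B=B'(\mathrm{Id}-Q)^{-1}$ satisfies $TB=\mathrm{Id}$ and $|By|_q\le|B'y|_q+2|y|_s$. \qed

\begin{thebibliography}{KZSS21}
\small
\bibitem[ALSS26]{ALSS} R.~Adamczak, G.~Lecu\'e, Z.~Shang and M.~Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
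\bibitem[BLLT20]{BLLT} P.~Bartlett, P.~Long, G.~Lugosi and A.~Tsigler. Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} 117, 2020.
\bibitem[BS26]{BS} D.~Barzilai and O.~Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem[DRSY22]{DRSY} K.~Donhauser, N.~Ruggeri, S.~Stojanovic and F.~Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. \emph{ICML}, 2022.
\bibitem[Gro11]{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory} 57, 2011.
\bibitem[JMST79]{JMST} W.~Johnson, B.~Maurey, G.~Schechtman and L.~Tzafriri. Symmetric structures in Banach spaces. \emph{Mem. Amer. Math. Soc.} 217, 1979.
\bibitem[Jur69]{Jur} J.~Jure\v ckov\'a. Asymptotic linearity of a rank statistic in regression parameter. \emph{Ann. Math. Statist.} 40, 1969.
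\bibitem[Kal02]{Kal} O.~Kallenberg. \emph{Foundations of Modern Probability}, 2nd edition. Springer, 2002.
\bibitem[KB26]{KB} G.~Kur and P.~Bizeul. Minimum norm interpolation via the local theory of Banach spaces: the role of 2-uniform convexity. arXiv:2603.28956, 2026.
\bibitem[KZSS21]{KZSS} F.~Koehler, L.~Zhou, D.~Sutherland and N.~Srebro. Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting. \emph{NeurIPS}, 2021.
\bibitem[LS24]{LS} G.~Lecu\'e and Z.~Shang. A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality. \emph{Probab. Theory Related Fields}, 2024.
\bibitem[LT91]{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Pol91]{Pol} D.~Pollard. Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 1991.
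\bibitem[Ros70]{Ros} H.~Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 1970.
\bibitem[RR89]{RR} B.~Rajput and J.~Rosi\'nski. Spectral representations of infinitely divisible processes. \emph{Probab. Theory Related Fields} 82, 1989.
\bibitem[Sha23]{Sha} O.~Shamir. The implicit bias of benign overfitting. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem[TB23]{TB} A.~Tsigler and P.~Bartlett. Benign overfitting in ridge regression. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem[Tro12]{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[vdV98]{vdV} A.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[WDY22]{WDY} G.~Wang, K.~Donhauser and F.~Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.
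\bibitem[WM10]{WM} J.~Wright and Y.~Ma. Dense error correction via $\ell^1$-minimization. \emph{IEEE Trans. Inform. Theory} 56, 2010.
\bibitem[ZSS20]{ZSS} L.~Zhou, D.~Sutherland and N.~Srebro. On uniform convergence and low-norm interpolation learning. \emph{NeurIPS}, 2020.
\end{thebibliography}
\end{document}
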